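# The Exact Price of Fair Recommendations: Optimal and Near-Optimal Post-Processing

Claude

*Autonomous unpublished manuscript*

**Abstract** A recommendation matrix is ε-fair if every predictor of a sensitive attribute from its rows has balanced error rate above ε. Edizel, Bonchi, Hajian, Panisson and Tassa asked for the ε-fair matrix closest to a given one. Their algorithm, FaiRecSys, minimizes the number of affected users only among solutions that preserve the best predictor. It can fail to reach ε, and when it succeeds its cost can exceed the optimum by a factor linear in the number of users.

In this paper we remove that restriction. For every ε < 1/2 we find a globally optimal matrix in polynomial time. In near-linear time we come within an additive constant of the optimum, for fixed ε and group ratio. When all users have distinct recommendations we find the optimum in linear time, and its cost is given by Euclid's algorithm on the two group sizes. If cost is measured by the number of replaced items, the problem is APX-hard. For that cost, and for every other metric, we compute an (ε − δ)-fair matrix whose cost is $O(\log^2(1/\delta))$ times the optimum.

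**Keywords:** Algorithmic bias; Recommender systems; Fairness; Approximation algorithms

## 1 Introduction

The items that a system recommends to a person can reveal that person's gender or ethnicity, even if the system never saw the attribute. Edizel et al. [10] proposed to measure this bias by the error of the best predictor of the attribute, and to reduce it by editing the recommendations. They called the least amount of editing the *price of fairness*, and the task of attaining it the Fair Recommendation Matrix (FRM) problem.

Their main result [10, Theorem 5] solves a restricted form of that problem. The best predictor, called the memory-based predictor (MBP), labels each recommendation vector by the group in which it is relatively more frequent. The theorem concerns only matrices that can be reached without changing any of these labels. The fairness requirement itself imposes no such condition, and in this paper we solve the problem without it.

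### 1.1 Motivating example

Fix integers $t\ge1$ and $\rho\ge3$. Suppose that each of $2t$ recommendation vectors is given to one man and one woman, and that one further vector is given to $2t(\rho-1)$ men. The best predictor has balanced error rate $1/(2\rho)$. Let the target be $\varepsilon=1/4$.

Moving a woman would change the label of her vector, so FaiRecSys moves only men, and it needs at least $(\rho-2)t$ of them. Yet giving the last vector to $t$ women already raises the error to $1/4+1/(4\rho)$. With $t=1$ and $N$ users, FaiRecSys affects at least $N/2-3$ users where one suffices.

The restriction also limits the fairness that can be reached. On the two datasets of [10], FaiRecSys stops at about $0.395$ and $0.289$, although every $\varepsilon<1/2$ is feasible.

### 1.2 Paper contributions and roadmap

Let there be $N$ users, $M$ items and $n$ distinct recommendation vectors. Let $\rho\ge1$ be the ratio of the group sizes, and let $P$ be the price of ε-fairness, taken over *all* matrices. Our algorithms work for every $\varepsilon<1/2$.

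| Setting | Fairness | Cost | Time | Theorem |
|---|---|---|---|---|
| Affected users | $\varepsilon$ | $P$ | $O(NM+nP^4)$ | 1 |
| Affected users | $\varepsilon$ | $\le P+\frac{5(1+\rho)}{1-2\varepsilon}$ | $O(NM+N\,\mathrm{polylog}\,N)$ | 2 |
| Affected users, distinct rows | $\varepsilon$ | $P$ | $O(NM)$ | 5 |
| Any metric | $\varepsilon$ | $O(\log n)\,P$ | randomized polynomial | 4(a) |
| Any metric | $\varepsilon-\delta$ | $O(\log^2(1/\delta))\,P$ | randomized polynomial | 4(b) |

Theorem 3 rules out an approximation scheme when cost counts replaced items, even with a small slack in ε. Corollary 1 extends the exact solution to a fixed number of multi-valued attributes, a direction left open in [10].

Section 2 discusses earlier work and Section 3 states the problem. Section 4 presents the results, and Section 5 applies one of them to the datasets of [10]. The proofs are collected in Appendix A.

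## 2 Related work

Fairness as unpredictability is due to Feldman et al. [12]. Del Barrio et al. [8] express it through total variation distance and repair distributions by optimal transport. Such repairs may split the mass of an individual. In Problem FRM each user receives a single vector, and this is the source of the difficulty. For general metrics, [10] chooses among predictor-preserving moves by a min-cost flow, with no comparison to $P$. We know of no later work that solves or approximates the unrestricted problem.

Fair clustering [4] is the nearest combinatorial subject. Chakraborty et al. [3] look for the closest clustering in which every cluster has the global group ratio, with distance measured by pair disagreements. Dai, Makarychev and Vakilian [7] approximate fair $k$-median by a tree embedding [11] and dynamic programming over net flows; see also [17]. These problems constrain each cluster, whereas FRM has one budget of imbalance shared by all rows. Our dynamic programs, and Theorem 4(a), adapt the method of [7] to that budget.

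Theorem 2 uses the Shapley–Folkman argument [16]. Theorem 4(b) uses the random partitions of Călinescu, Karloff and Rabani [2], localized in the spirit of Abraham, Bartal and Neiman [1]. It also uses linear programs over local configurations, an idea from capacitated $k$-median [9, 15]; see [6] for recent work on that problem. The ingredient we add is a rule for choosing which subtrees are rounded independently and where their errors are pooled.

## 3 Problem statement

We use the definitions of [10]. A *recommendation matrix* $C$ is an $N\times M$ binary matrix with exactly $k$ ones in each row. A binary attribute divides the users into $b_0$ "men" and $b_1$ "women". We assume $b_0\ge b_1\ge1$ and put $\rho=b_0/b_1$.

**Definition 1** A *predictor* maps recommendation vectors to $\{0,1\}$. Its *balanced error rate* (BER) on $C$ is the mean of its error rate on men and its error rate on women. The matrix $C$ is *ε-fair* if every predictor has BER greater than ε.

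A metric μ on recommendation vectors gives the cost $\mathrm{dist}(C,C')=\sum_u\mu(C(u,\cdot),C'(u,\cdot))$. The discrete metric $\mu_1$ counts affected users. The metric $\mu_2(y,z)=\frac12\|y-z\|_1$ counts replaced items. Any other metric is assumed rational-valued and computable in polynomial time.

**Problem 1 (FRM)** Given $C$, the attribute and $\varepsilon\in(0,1/2)$, find an ε-fair recommendation matrix $C'$, with the same $k$, of least cost. That cost is the *price* $P$.

## 4 Analysis and algorithms

### 4.1 Characterizing ε-fairness

Let $Y$ be the set of rows of $C$. For $y\in Y$, the *column* $h_y\in\mathbb Z_{\ge0}^2$ counts the men and the women who receive $y$. A *table* is a family $(v_y)_{y\in Y}$ in $\mathbb Z_{\ge0}^2$ with sum $(b_0,b_1)$. For $v=(v^0,v^1)$ write $|v|=|v^0|+|v^1|$ and

$$\varphi(v)=\min(v^0/\rho,\;v^1),\qquad d(v)=v^0/\rho-v^1 .$$

The function φ is concave, monotone and superadditive. The *overlap* of a table, or of a matrix, is

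$$\Phi=\sum_y\varphi(v_y)=b_1-\sum_y d(v_y)^+=b_1-\sum_y d(v_y)^- . \tag{1}$$

The least BER of a predictor is $\Phi/(2b_1)$ [10, Theorems 1 and 2]. Overlaps are multiples of $1/b_0$, so ε-fairness means $\Phi\ge\tau$, where τ is the least such multiple above $2\varepsilon b_1$. A matrix with identical rows has $\Phi=b_1$, so the problem is always feasible.

The next lemma lets us work with tables; compare [10, Theorem 4].

**Lemma 1** *For $\mu_1$, a table can be realized at cost $\frac12\sum_y|v_y-h_y|$, and $P$ is the least such cost among tables with $\Phi\ge\tau$. For any metric, some ε-fair matrix with all rows in $Y$ costs at most $2P$.*

### 4.2 An optimal solution with respect to $\mu_1$

Columns interact only through the net changes in men and women and through the total cost. This permits a dynamic program that places no condition on the predictor.

**Theorem 1** *Problem FRM with $\mu_1$ can be solved exactly in time $O(NM+nP^4)$.*

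For an attribute with $g$ values, define the BER as the mean of the $g$ class-conditional error rates.

**Corollary 1** *Fix the number of attributes and their numbers of values $g_j$, each value being held by some user. Given thresholds $\varepsilon_j<1-1/g_j$, there is a matrix that is $\varepsilon_j$-fair for every attribute $j$. One of least $\mu_1$-cost can be found in polynomial time.*

### 4.3 Improving fairness in near-linear time

The algorithm of Theorem 1 is slower than FaiRecSys, which takes time $O(NM)$. We can nearly match that time in two steps. The first finds a table that costs no more than the optimum and is almost fair enough.

**Lemma 2** *For $\mu_1$, a table of cost at most $P$ with $\Phi\ge\tau-4$ can be computed from $(h_y)$ in time $O(n\,\mathrm{polylog}\,N)$.*

The second closes the gap. It may merge two columns, and so may change the predictor.

**Lemma 3** *In a table that is not ε-fair, one can either move one man or merge two nonempty columns so that Φ increases by some $g\in(0,1]$ and at most $g(1+\rho)/(1-2\varepsilon)$ users move.*

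Our algorithm applies Lemma 2 once and then repeats Lemma 3 until the table is fair.

**Theorem 2** *For $\mu_1$, an ε-fair matrix of cost at most $P+5(1+\rho)/(1-2\varepsilon)$ can be computed in time $O(NM+N\,\mathrm{polylog}\,N)$.*

In the example of Section 1.1 with $\rho=4$, the additive term is 50, while FaiRecSys exceeds the optimum by at least $N/10$.

### 4.4 Extending the algorithms to a general metric

For $k=1$ the metrics $\mu_1$ and $\mu_2$ coincide. With two items per user, $\mu_2$ is already hard.

**Theorem 3** *There is $\delta_0>0$ such that, for $\mu_2$ and $k=2$, it is NP-hard to find an $(\varepsilon-\delta_0)$-fair matrix of cost at most $(1+\delta_0)P$.*

On the other hand, any fixed slack in ε allows a constant factor.

**Theorem 4** *For every metric μ there are randomized polynomial-time algorithms that return*

*(a) an ε-fair matrix of cost $O(\log n)\,P$;*

*(b) given $\delta\in(0,1/2)$, an $(\varepsilon-\delta)$-fair matrix of cost $O(\log^2(1/\delta))\,P$.*

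*The fairness guarantees always hold, and the cost bounds hold with probability at least $1/2$. The implied constants are absolute, and the degree of the running time does not depend on δ.*

In particular, the factor in (b) is independent of $N$, $M$, $k$, ε and ρ. The proof embeds only small neighbourhoods into trees, and handles movement between them by a linear program.

### 4.5 The case of unique recommendations

Suppose that all rows of $C$ are distinct, as in five of the six experimental settings of [10]. Run Euclid's algorithm,

$$r_0=b_0,\qquad r_1=b_1,\qquad r_{i+1}=r_{i-1}\bmod r_i .$$

Let $g_1\ge g_2\ge\cdots$ be the sequence that lists each nonzero $r_i$, $i\ge1$, exactly $r_{i-1}-r_{i+1}$ times. It has $N-\gcd(b_0,b_1)$ terms and sum $b_0b_1$.

**Algorithm 1** (Euclidean merging)

1. Put each user in a group of his or her own. Call a group positive or negative according to the sign of $d$ on its numbers of men and women.
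2. In each round, pair as many positive groups as possible with distinct negative groups, and merge the pairs one at a time. Stop as soon as the overlap of the groups reaches τ.
3. Give each group the original row of one of its members.

**Theorem 5** *Let the rows of $C$ be distinct and let $0\le K\le N-\gcd(b_0,b_1)$. Among matrices that differ from $C$ in at most $K$ rows, the largest BER of the best predictor is $(g_1+\dots+g_K)/(2b_0b_1)$. Hence, for $\mu_1$,*

$$P=\min\{K:\ g_1+\dots+g_K>2\varepsilon b_0b_1\}. \tag{2}$$

*Algorithm 1 attains this price in time $O(NM)$.*

The terms equal to $r_1$ give the BER $(b_0-r_2)/(2b_0)$, which is the bound of [10, Lemma 4]. That bound thus corresponds to the first division in Euclid's algorithm. The later divisions give the rest of the optimal trade-off, up to $1/2$.

## 5 Numerical illustration

We ran no new experiments. The table evaluates (2) at the group sizes reported in [10], for the settings with distinct rows.

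| Dataset | $b_0$ | $b_1$ | Limit of FaiRecSys | $P$ at $\varepsilon=0.40$ | $P$ at $0.45$ | $P$ at $0.49$ |
|---|---|---|---|---|---|---|
| MovieLens | 4331 | 1709 | 0.3946 | 3506 | 4317 | 5059 |
| Reddit | 20371 | 11777 | 0.2891 | 17971 | 21428 | 27767 |

All six targets are beyond the reach of FaiRecSys. Since the prices are exact, they also show that any method meeting these targets must affect more than half of the users.

## 6 Conclusions

When cost counts affected users, Problem FRM can be solved exactly with no restriction on the predictor. When it counts replaced items the problem is hard, but every metric admits a constant factor at any fixed slack in fairness.

We have not shown that the additive term in Theorem 2 can be removed in near-linear time, nor that a constant factor is possible for general metrics without slack. Both are natural next questions.

## References

1. I. Abraham, Y. Bartal, O. Neiman. Local embeddings of metric spaces. *Algorithmica*, 72(2):539–606, 2015.
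2. G. Călinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.*, 34(2), 2005.
3. D. Chakraborty, K. Chatterjee, D. Das, T. L. Nguyen, R. Nobahari. Towards fair representation: clustering and consensus. arXiv:2506.08673, 2025.
4. F. Chierichetti, R. Kumar, S. Lattanzi, S. Vassilvitskii. Fair clustering through fairlets. In *NIPS*, 2017.
5. M. Chlebík, J. Chlebíková. Approximation hardness of edge dominating set problems. *J. Comb. Optim.*, 11(3):279–290, 2006.
6. H. Dai, S. Li. Simpler algorithms for capacitated k-median with (1+ε)-violations using new inequalities. arXiv:2610.23348, 2026.
7. Z. Dai, Y. Makarychev, A. Vakilian. Fair representation clustering with several protected classes. arXiv:2202.01391, 2022.
8. E. del Barrio, F. Gamboa, P. Gordaliza, J.-M. Loubes. Obtaining fairness using optimal transport theory. arXiv:1806.03195, 2018.
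9. G. Demirci, S. Li. Constant approximation for capacitated k-median with (1+ε)-capacity violation. arXiv:1603.02324, 2016.
10. B. Edizel, F. Bonchi, S. Hajian, A. Panisson, T. Tassa. FaiRecSys: mitigating algorithmic bias in recommender systems. *Int. J. Data Sci. Anal.*, 9, 2020.
11. J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 69(3), 2004.
12. M. Feldman, S. A. Friedler, J. Moeller, C. Scheidegger, S. Venkatasubramanian. Certifying and removing disparate impact. In *KDD*, 2015.
13. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
14. H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Math. Oper. Res.*, 8(4), 1983.
15. S. Li. Approximating capacitated k-median with (1+ε)k open facilities. arXiv:1411.5630, 2014.
16. R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37(1), 1969.
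17. A. Vakilian. Tight approximations for pairwise fair clustering via scalar repair on tree embeddings. arXiv:2611.40409, 2026.

## A Proofs

### A.1 Proof of Lemma 1

Consider $\mu_1$. If a row $z\notin Y$ occurs in $C'$, all its holders have been moved. Giving all of them one row of $Y$ does not raise the cost, and by superadditivity does not lower Φ. So tables suffice. One move changes $\sum_y|v_y-h_y|$ by at most 2, and moving the surplus users of each gender directly to the deficits attains this bound.

For a general metric, replace each row $z$ of an optimal matrix by the row of $Y$ nearest to $z$. By the triangle inequality each user's cost at most doubles, and Φ does not decrease. □

### A.2 Proof of Theorem 1 and Corollary 1

Compute $(h_y)$ by radix sort in time $O(NM)$, and return $C$ if it is fair. Otherwise fix a budget $K$ and number the columns. Let $T_j(x,c)$ be the largest overlap of nonnegative integer vectors $v_1,\dots,v_j$ with $\sum_{i\le j}(v_i-h_i)=x$ and $\sum_{i\le j}|v_i-h_i|=c\le2K$. There are $O(K^3)$ states for each $j$. We have $T_0(0,0)=0$, infeasible states have value $-\infty$, and

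$$T_j(x,c)=\max_{e\in\mathbb Z^2,\ e\ge-h_j}\big\{T_{j-1}(x-e,\,c-|e|)+\varphi(h_j+e)\big\}.$$

Fix $e^1$, for which there are $O(K)$ choices. The range of $e^0$ splits into at most four intervals on which both $|e^0|$ and $\varphi(h_j+e)$ are affine. On one interval, the states consulted form a sliding window on a line of direction $(\pm1,0,1)$. After subtracting the affine term, a monotone queue gives all the window maxima in time $O(K^3)$. A column therefore takes time $O(K^4)$.

By Lemma 1, if $K\ge P$ then $2P$ is the least $c$ with $T_n(0,c)\ge\tau$, and otherwise there is no such $c$. Doubling $K$ and backtracking proves the theorem.

For the corollary, consider an attribute with class sizes $b_1,\dots,b_g$, and let $H(i,y)$ count the users of class $i$ with row $y$. The least BER is $1-\frac1g\sum_y\max_iH(i,y)/b_i$. Merging columns cannot lower it, and identical rows give $1-1/g$ for all attributes at once. So the problem is feasible, and Lemma 1 holds with one coordinate for each combination of attribute values.

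Process the columns in order, storing the least cost for each net change and each tuple of partial sums $\sum_y\max_iH(i,y)/b_i$. Each such sum is a multiple of $1/\prod_ib_i$ and is at most $g$ in any table. There are thus polynomially many states and transitions. □

### A.3 Proof of Lemma 2

Let $B=\{0,\dots,b_0\}\times\{0,\dots,b_1\}$ and $a_y(v)=(v,|v-h_y|,\varphi(v))\in\mathbb R^4$. Let $Q$ be the convex hull of the sums $\sum_ya_y(v_y)$ with all $v_y\in B$. These sums have bit length $O(\log N)$.

A linear function can be maximized over $Q$ column by column. The lines $v^0=h_y^0$, $v^1=h_y^1$ and $d(v)=0$ cut the box into at most eight polygons, and $a_y$ is affine on each. Each polygon gives an integer program in two variables, solvable in time polynomial in its bit length [14].

We use the equivalence of optimization and separation [13, Chapter 6]. Given a linear optimization oracle for a rational polytope, one can optimize over its intersection with explicit linear constraints. The number of calls, their lengths and the remaining work are polynomial in the dimension and in the bit lengths of the vertices, constraints and objective.

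With $\mathrm{polylog}\,N$ calls we thus find $z\in Q$ minimizing $z_3$ subject to $(z_1,z_2)=(b_0,b_1)$ and $z_4\ge\tau$. By Lemma 1, $z_3\le2P$. The same run is valid for the convex hull of the oracle's answers, so $z$ lies in that hull. By Carathéodory's theorem, we can write $z$ as a convex combination of at most five answers. Each column now has a distribution on at most five vectors, and $\sum_y\mathbb E\,a_y(v_y)=z$.

Insert the columns one at a time into a working set. After each insertion, replace the distributions of its $s$ columns by a basic nonnegative solution of $s+4$ equations: each distribution sums to one, and their total contribution to $z$ is unchanged. At most four columns then have more than one vector in their support. Remove the others from the working set. Each system has constant size. Its right-hand side is a sum of original contributions minus a sum of vectors $a_y(v_y)$, so it has polylogarithmic bit length.

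Replace the at most four remaining distributions by their means. By convexity the cost does not increase, and by concavity Φ does not decrease. The means have an integer sum. In each coordinate, the polytope defined by that sum and by the floors and ceilings of the means is integral, and the cost is affine on it. We can therefore round the means to a table without raising the cost. Each rounded column loses at most 1 in φ. □

### A.4 Proof of Lemma 3 and Theorem 2

Put $\sigma=1-2\varepsilon$. By (1), an unfair table has $\sum d^+=\sum d^-\ge\sigma b_1$. Since $\sum v_y^0/\rho=\sum v_y^1=b_1$, there are columns $v$ and $w$ with

$$d(v)\ge\sigma v^0/\rho>0,\qquad -d(w)\ge\sigma w^1>0. \tag{3}$$

Let $g=\min(d(v),-d(w))$. If $g\ge1/\rho$, move a man from $v$ to $w$. This gains $1/\rho$, and $1\le(1+\rho)/(\rho\sigma)$.

Otherwise, merge the column attaining the minimum into the other, which gains $g$. If that column is $v$, then $v^1<v^0/\rho\le g/\sigma$. If it is $w$, then $w^0/\rho<w^1\le g/\sigma$. In both cases it holds at most $g(1+\rho)/\sigma$ users. This proves the lemma.

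Starting from Lemma 2, the total gain until $\Phi\ge\tau$ is at most 5, which gives the cost bound of the theorem. There are fewer than $n$ merges and at most $5\rho$ single moves. Each step changes two columns, so lists of the columns satisfying (3) can be maintained in constant time per step. □

### A.5 Proof of Theorem 3

An edge dominating set of a graph is a set of edges that together meet every edge. There are constants Δ and $c>0$ such that approximating its minimum size within $1+c$ is NP-hard on graphs of maximum degree Δ [5]. Fix a rational $\delta\in(0,1)$ with $(10\Delta+7)\delta<c$, and let $\Lambda=\lceil1/\delta\rceil$.

Given such a graph with $m$ edges, build one instance for each integer $K\in[m/(2\Delta),m]$. The vertices are items, and each edge is the row of Λ men. Add $K$ women, and add filler men until $b_0=2\Delta\Lambda K$. Each added user has two private items. Then $\rho=2\Delta\Lambda$. Set $\varepsilon=(\Lambda m-\frac12)/(2b_0)$.

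Let $K$ be the minimum size of an edge dominating set, which lies in the above range. Move one woman to each edge of such a set, and move the men of every other edge to an adjacent edge of the set. Each woman is joined by at most ρ men, so $\rho\Phi=\Lambda m$ and the matrix is ε-fair. Hence $P\le2K+\Lambda(m-K)$.

Now let $C'$ be $(\varepsilon-\delta)$-fair with cost at most $(1+\delta)P$. Let $R$ be the set of its rows that are held by a woman, so $|R|\le K$. Let $a$ of these rows be edges, and let $t$ edges be disjoint from all of them. The number of men with a row in $R$ is at least $\rho\Phi>\Lambda m-\frac12-4\delta\Delta\Lambda K$.

Each of these men pays 2 minus the number of items he keeps. The men of the edges keep at most $\Lambda(m-t+a)$ items in total, and the fillers keep at most $2K$. Therefore

$$\mathrm{dist}(C,C')\ge\Lambda(m-K)+\Lambda(t+K-a)-8\delta\Delta\Lambda K-2K-1 .$$

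Also $(1+\delta)P\le\Lambda(m-K)+2\delta\Delta\Lambda K+4K$. Together these give $t+K-a\le(10\Delta+7)\delta K<cK$.

Take the $a$ edges in $R$, the $t$ untouched edges, and one edge at each non-isolated vertex in the other rows of $R$. This is an edge dominating set of size at most $a+t+2(K-a)<(1+c)K$. The construction yields an edge dominating set for every $K$, so we may try all $K$ and keep the smallest. □

### A.6 Proof of Theorem 4

We use the following result [11]. For an $s$-point metric of diameter $D$, one can sample in polynomial time a rooted tree whose leaves are the points. Tree distances dominate the metric and exceed it by a factor $O(\log s)$ in expectation. Edges at the same depth have equal length, lengths halve at each level, and the top edges have length $O(D)$.

**Configurations.** Let $\ell_w$ be the length of the edge above a node $w$ of a tree, or 0 if there is none. Suppose each leaf has polynomially many *options*. An option has an integer outflow in $[-N,N]^2$, a cost, and a value in $[0,N]$ that is a multiple of $1/b_0$. A *configuration* picks one option at each leaf. Let $f_w$ be the total outflow of the leaves under $w$. The value of the configuration is the sum of the option values, and its cost is the sum of the option costs plus $\sum_w\ell_w|f_w|$.

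For the next two facts only, make the tree binary with edges of length zero.

(F1) A cheapest configuration with zero total outflow and at least a given value can be found in polynomial time. It suffices to store, at each node, the least cost for each outflow and value.

(F2) Distributions over configurations can be represented by a linear program of polynomial size. Its variables are the law of the option at each leaf and the joint law of the children's outflows at each inner node, with consistent marginals. Every distribution gives a solution, and every solution gives a distribution by sampling from the top down. The expected cost, value and outflows are linear in the variables.

**Part (a).** Embed $Y$ in a tree. The options at $y$ are the vectors $0\le v_y\le(b_0,b_1)$, with outflow $h_y-v_y$, cost 0 and value $\varphi(v_y)$. On a tree, $\sum_w\ell_w|f_w|$ is the least cost of realizing the table. Lemma 1, (F1) and Markov's inequality give the claim.

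**Part (b).** If $\delta<1/N$, use (a). Otherwise it suffices to obtain overlap $\tau-O(\delta b_1)$ at cost $O(\log^2(1/\delta))P$, and then to rescale δ by a constant. We may assume that $1/\delta\ge2$ is an integer. We may also assume that $\tau':=\tau-10\delta b_1>0$, since otherwise $C$ itself will do. Put

$$\eta=\delta^3,\qquad\gamma=\eta^6,\qquad J=1+\lceil4\log_2(1/\eta)\rceil,\qquad L=\gamma^{-2J-1}.$$

Then $\log L=O(\log^2(1/\delta))$. Give a man *weight* $\omega_0=1/\rho$ and a woman weight $\omega_1=1$. Removing users from a column lowers φ by at most their weight.

*Step 1: sites.* Mark each user independently with probability $\pi=\min(1,1/(\rho\delta^2))$. Call the rows of marked users *sites*, and attach every user to a nearest site. The *mass* $m(y)\ge1$ of a site is the number of marked users with row $y$ plus the weight attached to $y$. The total mass $W$ has expectation at most $\pi N+2b_1\le4b_1/\delta^2$.

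A *plan* sends some of the users to sites, so that each site $y$ receives weight at most $m(y)/\eta$. A user travels first to the site of attachment and then to the destination. The cost of the plan is the total distance travelled. Its value is $\sum_y\varphi(v_y)$, where $v_y$ counts the users received at $y$.

We claim that, with probability at least $3/4$,

$$\eta W\le32\delta b_1,\quad\text{and some plan has value}\ge\tau'\text{ and cost}\le9P. \tag{4}$$

Take a column of an optimal matrix, with φ-value $x$. Cut from it $\lfloor\delta x\rfloor$ groups of $1/\delta$ women and $\lfloor\rho/\delta\rfloor$ men. If $x'=x-\lfloor\delta x\rfloor/\delta$ is positive, cut one more group of $\lceil x'\rceil$ women and $\lceil\rho x'\rceil$ men. These groups have total value at least $(1-\delta)x$. Each contains a woman and has weight at most $2/\delta+1\le1/\eta$. Do this for all columns and discard the groups with fewer than $\delta\rho$ users. There are at most $b_1$ of those, each of value below δ.

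In a remaining group, at least half of the members move at most twice the group's average distance in the optimal solution. The probability that none of these is marked is 0 if $\pi=1$, and otherwise at most $e^{-1/(2\delta)}\le\delta$. In that event discard the group. Otherwise send it to the original row of such a marked member, which at most triples its cost. Passing through the sites of attachment at most triples the cost again.

A site receives no more groups than it has marked users, so this is a plan. By Markov's inequality, the value discarded at random exceeds $8\delta b_1$ with probability at most $1/8$. The same bound holds for the event $W>32b_1/\delta^2$. This proves (4), which we assume from now on.

An option at a site $y$ is a pair $(s_y,v_y)$. Here $s_y$ counts the attached men and women who are sent, nearest first, and the cost is their total distance to $y$. The vector $v_y\le(b_0,b_1)$ counts the users received and has weight at most $m(y)/\eta$. The outflow is $s_y-v_y$ and the value is $\varphi(v_y)$.

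If $W<L$, there are fewer than $L$ sites, and one tree embedding with (F1) finishes the proof, with unsent users keeping their rows. So assume $W\ge L$.

*Step 2: a network of small trees.* Let $r(y)$ be the least radius at which the closed ball of sites around $y$ has mass at least $L$. The function $r$ is 1-Lipschitz. Scan the sites by increasing $r$, and select a site as a *hub* if its ball is disjoint from those already selected. There are at most $W/L$ hubs, and every site $y$ has a hub within $2r(y)$.

Choose β uniformly in $[1/8,1/4]$ and order the sites at random. Assign each site $y$ to the first $c$ with $\mu(c,y)\le\beta r(c)$. The sites assigned to $c$ form a *piece*. It has fewer than $L$ sites and diameter at most $r(c)/2$, and its sites satisfy $r(y)\ge\frac34r(c)$.

Embed each piece in a tree. Join its root to a separate node representing the hub of $c$, by an edge of length $A\,r(c)$, where $A$ is a large absolute constant. Join the hub nodes pairwise by edges of their μ-length. For $A$ large enough, network distances between sites dominate μ, and:

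(∗) Every descendant of a tree node $w$ is within $\ell_w$ of $w$. If $w$ is not a root, its parent and all descendants of its parent are within $3\ell_w$ of $w$.

Let $y,z$ be sites with $\mu(y,z)=t>0$. We show that their expected network distance is $O(\log L)\,t$. When they share a piece, this follows from the tree embedding. When they do not, the distance is $O(r(y)+t)$, which suffices if $t>r(y)/4$.

So let $t\le r(y)/4$. A site $c$ that can capture $y$ or $z$ satisfies $\mu(c,y)\le r(c)/4+t$, and hence $\mu(c,y)\le\frac23r(y)$. There are fewer than $L$ such sites, each with $r(c)\ge r(y)/3$. Sort them by $\min(\mu(c,y),\mu(c,z))/r(c)$. The pair is separated only if the first site to capture either point captures exactly one. For the $j$-th site, this requires β to lie in an interval of length $3t/r(y)$, and requires that site to precede the $j-1$ before it in the random order. The probability of separation is thus at most $24(1+\ln L)\,t/r(y)$, as needed.

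By Markov's inequality, with probability at least $3/4$ the plan in (4) costs $O(\log L)P$ in the network.

*Step 3: a linear program.* Choose a distribution over configurations for each piece. For each gender, choose a real flow between the hubs that balances the expected outflows of the roots. Minimize the total expected cost, including root edges and hub flows, subject to an expected value of at least $\tau'$. By (F2) this takes polynomial time. The plan is a feasible solution, so the optimum satisfies $\mathrm{LP}=O(\log L)P$.

Let $m(w)$ be the mass under a tree node $w$. Every configuration has $\omega_i|f_w^i|\le m(w)/\eta$. With expectations taken in the optimal solution, define

$$\theta_w^i=\omega_i\,\mathbb E|f_w^i|\,/\,m(w)\in[0,1/\eta],\qquad i=0,1 .$$

*Step 4: blocks.* We classify nodes from the top down, and do not descend below a *block*. A root is a block if its mass is at most $\gamma L$, and an *anchor* otherwise.

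Let $w$ be a child of a non-block node, and let $a$ be the lowest anchor above $w$. Call $w$ *steep* if, for some $i$, we have $\theta_w^i>2\eta$ and $\theta_w^i>2\theta_{a'}^i$ for every anchor $a'$ above $w$.

- A steep node is a block if $m(w)\le\gamma^2m(a)$, and an anchor otherwise.
- Any other node is a block if $m(w)\le\gamma\,m(a)$, and *ordinary* otherwise.

Along a downward path, consider for each $i$ the maximum of η and the values $\theta^i$ of the anchors met so far. Each anchor after the first more than doubles one of these two numbers, which lie in $[\eta,1/\eta]$. A path therefore has at most $J$ anchors.

It follows that the anchors have total mass at most $JW$. It also follows that every anchor or ordinary node has mass above $\gamma^{2J}L\ge1/\eta$. Call a leaf *large* if it lies in no block. There are at most $\eta W$ large leaves.

*Step 5: rounding.* For each block independently, sample a configuration of its piece and keep the options inside the block. At a large leaf, take $v_y=\lfloor\mathbb Ev_y\rfloor$ coordinatewise, and let each attached user supply an amount equal to his or her probability of being sent. Regard each $v_y$ as a set of *slots* for men and women.

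Let $V=\sum_y\varphi(v_y)$. By concavity each large leaf loses at most 1, so $\mathbb EV\ge\tau'-\eta W$. A block $w$ has mass at most $\gamma W$ and value at most $m(w)/\eta$. Hence $V$ has standard deviation at most $\sqrt\gamma\,W/\eta=\eta^2W$.

We now construct a cheap flow that fills almost all slots. Use the sampled flows on edges inside blocks. Use the expected flows on all other edges, including the edge above each block. The expected cost, including attachments, is LP. Conservation fails by weight at most 2 at each large leaf, and by $Z_w=f_w-\mathbb Ef_w$ at each block $w$. The $Z_w$ are independent and centred, with

$$\mathbb E|Z_w^i|\le2\,\mathbb E|f_w^i|,\qquad\mathrm{Var}(\omega_iZ_w^i)\le m(w)^2/\eta^2 .$$

We forward these errors to fixed nodes, called *pools*, where they mostly cancel. Suppose that blocks of mass at most $x$ each, and at most $X$ in total, are divided among at most $q$ pools. By independence and Cauchy–Schwarz, the expected total weight of the remaining error of one gender is at most

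$$\sum_{\text{pools}}\frac1\eta\Big(\sum_{w\text{ in the pool}}m(w)^2\Big)^{1/2}\le\frac{\sqrt{qxX}}{\eta}. \tag{5}$$

For each block $w$ and gender $i$, apply the first of the following cases that fits.

1. *$w$ is a root.* Forward $Z_w^i$ to its hub, at expected cost at most $2\ell_w\mathbb E|f_w^i|$. By (5) with $q=W/L$, $x=\gamma L$ and $X=W$, the expected error is at most $\eta^2W$.

2. *$w$ is steep.* Let $a$ be the lowest anchor above it. Let $T_a$ be the subtree formed by $a$ and the ordinary nodes whose lowest anchor is $a$. The parent of $w$ lies in $T_a$. Forward $Z_w^i$ to a leaf of $T_a$ at or below that parent. By (∗) the expected cost is at most $6\ell_w\mathbb E|f_w^i|$. Every leaf of $T_a$ has mass above $\gamma m(a)$, so there are at most $1/\gamma$ of them. By (5) with $x=\gamma^2m(a)$ and $X=m(a)$, the expected error for $a$ is at most $\eta^2m(a)$.

3. *$\theta_w^i\le2\eta$.* Leave the error in place. Its expected weight is at most $4\eta\,m(w)$.

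4. *Otherwise,* since $w$ is not steep, some anchor $a$ above it has $\theta_w^i\le2\theta_a^i$. Forward $Z_w^i$ to such an $a$. The blocks sent to $a$ are disjoint, so by (∗) their total expected cost is at most
$$\ell_a\sum_w\frac{2\theta_w^i\,m(w)}{\omega_i}\le\frac{4\ell_a\theta_a^i\,m(a)}{\omega_i}=4\ell_a\mathbb E|f_a^i| .$$
Each has mass at most $\gamma m(a)$. By (5) with $q=1$, the expected error at $a$ is at most $\eta^2m(a)$.

In total, the flow has expected cost $O(\mathrm{LP})$ and expected error weight $O(\eta W+J\eta^2W)=O(\eta W)$. By the inequalities of Markov and Chebyshev, with probability at least $3/4$ the cost is $O(\mathrm{LP})$, the error weight is $O(\eta W)$, and $V\ge\tau'-O(\eta W)$.

*Step 6: the matrix.* Decompose the flow of each gender into paths and cycles, and keep the paths from users to slots. They form a fractional matching of μ-cost $O(\mathrm{LP})$ that leaves slots of weight $O(\eta W)$ unfilled. By integrality of min-cost flow, there is an integral matching of no greater cost whose size, for each gender, is the fractional size rounded down. This loses weight at most $2\le2\eta W$.

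Give the matched users the rows of their slots, and let the others keep their rows. The cost is $O(\log L)P$. By (4), the overlap is at least $\tau'-O(\eta W)=\tau-O(\delta b_1)$.

One run succeeds with probability at least $(3/4)^3$, so one of two independent runs succeeds with probability above $1/2$. Return the cheaper output that passes the fairness test, or a matrix with identical rows if neither does. □

### A.7 Proof of Theorem 5

Group the users by their new rows. Since the original rows are distinct, each group has at most one unmoved user. A matrix of cost at most $K$ therefore has at least $N-K$ groups. Conversely, Step 3 of Algorithm 1 realizes any partition into $N-K$ groups at cost $K$.

Put $D(v)=b_0d(v)=b_1v^0-b_0v^1$. By (1), the least BER equals $(b_0b_1-\sum D^+)/(2b_0b_1)$, where the sum is over the groups. We must show that the first $K$ merges minimize $\sum D^+$ among partitions with at least $N-K$ groups.

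At the start of each round the following invariant holds. The groups have two compositions $p,q\in\mathbb Z_{\ge0}^2$, which form a basis of $\mathbb Z^2$. Writing $D(p)=\alpha>0$ and $D(q)=-\beta<0$, there are β groups of type $p$ and α groups of type $q$. Initially $p=(1,0)$, $q=(0,1)$, $\alpha=b_1$ and $\beta=b_0$.

If $\alpha\ge\beta$, the round makes β merges, each lowering $\sum D^+$ by β. It leaves β groups of type $p+q$, with $D=\alpha-\beta$, and $\alpha-\beta$ groups of type $q$. This restores the invariant, or ends with all groups balanced if $\alpha=\beta$. The case $\alpha<\beta$ is symmetric, because $\sum D^+=\sum D^-$. Thus $(\alpha,\beta)$ follows the subtractive Euclidean algorithm, and the successive gains are $g_1,g_2,\dots$.

For optimality, consider any moment of a round with $\alpha\ge\beta$; the other case is again symmetric. Let λ be the linear function with $\lambda(p)=\alpha-\beta$ and $\lambda(q)=-\beta$. We claim that

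$$D(v)^+\ge\lambda(v)+\beta\qquad\text{for all nonzero }v\in\mathbb Z_{\ge0}^2. \tag{6}$$

Write $v=ip+jq$ with integers $i,j$. If $i\ge1$, the right side is $D(v)-(i-1)\beta\le D(v)$. If $i\le0$, then $j\ge1$ because $v$ is nonnegative and nonzero, and the right side is $i(\alpha-\beta)-(j-1)\beta\le0$. This proves (6).

Summing (6) over a partition with at least $N-K$ groups gives

$$\sum D^+\ge\lambda(b_0,b_1)+\beta(N-K).$$

Equality holds in (6) for $p$, $q$ and $p+q$, which are the only compositions present during the round. So the algorithm's partition after $K$ merges attains this bound and is optimal.

With groups stored as linked lists, the merges take time $O(N)$. Reading and writing the matrices takes time $O(NM)$. □
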